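# A Short Proof of the Recovery Guarantee for Dual Quaternion SE(3) Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\mathrm{SE}(3)$ synchronization, $n$ rigid motions are estimated from noisy observations of their pairwise ratios. Zhao, Zhu and So (2026) encode the motions as unit dual quaternions and bound the standard and dual parts of the error of every iterate of a generalized power method (DQGPM). We give a short, self-contained proof of their theorem. In coordinates attached to the aligned ground truth, an iteration is one scalar equation per node, and aligning the next iterate amounts to subtracting a mean, up to a quadratic term. In addition, the eigenvector that starts the method already has a rotation error of the order of the final error floor. These observations remove the sensitivity analysis of the projection and leave a single recursion with constant coefficients. The resulting bounds are smaller than the original ones, and the gauge-switching hypothesis of the original theorem is not needed.

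## 1. Introduction

Merging range scans, or closing loops along a robot's trajectory, requires placing many local frames in one coordinate system when only their relative motions have been measured. This is synchronization over $\mathrm{SE}(3)$. It is commonly treated by spectral or semidefinite relaxations of a matrix formulation (Arrigoni et al., 2016; Rosen et al., 2019). Hadi et al. (2024) used eigenvectors of dual quaternion matrices instead, for which rounding is an entrywise normalization. In that representation the poses form a vector $\hat x\in\mathrm{UDQ}^n$ of unit dual quaternions, and one observes

$$C=\hat x\hat x^*+\Delta,\qquad \Delta=\Delta^*. \tag{1}$$

The generalized power method (Journée et al., 2010) alternates multiplication by $C$ with entrywise normalization. It is well understood for phases (Boumal, 2016; Liu et al., 2017; Zhong & Boumal, 2018) and for subgroups of the orthogonal group (Liu et al., 2023). Zhao et al. (2026, Theorem 3.2) carried the analysis to model (1). Theirs is the only proof of that theorem known to us.

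The standard part of the error measures rotations and behaves as it does for compact groups. The difficulty lies in the dual part, which carries the translations. Its size is not preserved by multiplication with a unit dual quaternion, and the best alignment with $\hat x$ changes at every iteration. The original proof passes through ten auxiliary results, and it assumes an inequality, with a constant $\gamma$, that limits the effect of the change of alignment. Table 1 shows what replaces each stage here.

*Table 1. The two proofs. Numbers in the middle column refer to Zhao et al. (2026).*

| Stage | Original proof | This paper |
|---|---|---|
| Rounding the eigenvector | Separate bound (Theorem 2.8) | One more instance of the iteration |
| Projection | Lemma 2.5, Proposition 2.7 and Lemmas D.1–D.4, including perturbation of tangent projectors | The triangle inequality and Pythagoras' theorem |
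| Change of alignment | Assumed to be stable | Subtraction of a mean |
| Iteration | Two coupled recursions | One invariant ball and one geometric series |

Our contributions are the following.

- We prove the theorem of Zhao et al. (2026) in full, from the definitions and without using any of their lemmas. One identity, equation (18), controls both parts of a step. A second, equation (21), performs the change of alignment.
- The proof gives more than the original statement (Theorem 3.2). The hypothesis involving $\gamma$ disappears. The rotation bound has no transient term, and its constant falls from $700/53$ to $2.1$.
- The same one-step estimate covers every starting point in the basin used in the original analysis (Corollary 3.4).

Our treatment of the standard part adapts known arguments, which are credited in Remark 2.4. The new step is the treatment of the dual part.

### 1.1. Notation

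We write $\mathbb H$, $\mathbb D$ and $\mathbb{DH}$ for the quaternions, dual numbers and dual quaternions. Scalars, vectors and matrices are split as $y=y_{\rm st}+y_{\mathcal I}\epsilon$, where $\epsilon^2=0$. Dual numbers commute with everything and are ordered lexicographically. The space $\mathbb H^n=\mathbb R^{4n}$ has the inner product $\langle a,b\rangle=\mathrm{sc}(a^*b)$, where $\mathrm{sc}$ is the scalar part, and the Euclidean norm $\|\cdot\|$. The group of unit dual quaternions is $\mathrm{UDQ}=\{v\in\mathbb{DH}:v^*v=1\}$.

The dual-valued norm of $y\in\mathbb{DH}^n$ (Qi et al., 2022) is

$$\|y\|_2=\begin{cases}\|y_{\rm st}\|+\dfrac{\langle y_{\rm st},y_{\mathcal I}\rangle}{\|y_{\rm st}\|}\,\epsilon,& y_{\rm st}\ne0,\\[2mm] \|y_{\mathcal I}\|\,\epsilon,&y_{\rm st}=0.\end{cases} \tag{2}$$

For a scalar we write $|y|$. The estimation error is $\mathrm d(x,\hat x)=\min_{z\in\mathrm{UDQ}}\|x-\hat xz\|_2$, with parts $\mathrm d_{\rm st}$ and $\mathrm d_{\mathcal I}$. The normalization of $y\in\mathbb{DH}$ is an element $\mathcal N(y)\in\mathrm{UDQ}$ such that

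$$y=\mathcal N(y)\,|y|. \tag{3}$$

It is unique if $y_{\rm st}\neq0$, and otherwise any choice is allowed (Appendix A). The map $\Pi$ applies $\mathcal N$ to each entry of a vector.

The noise is measured by the real numbers

$$\alpha=\frac{\|\Delta_{\rm st}\|_{\rm op}}n,\qquad \beta=\frac{\|\Delta_{\mathcal I}\|_{\rm op}}n,\qquad \eta=\frac{\|(\Delta\hat x)_{\rm st}\|}n. \tag{4}$$

**We assume $\alpha\le1/350$ throughout.** In particular, $\eta\le\alpha\sqrt n\le\sqrt n/350$.

## 2. Spectral Estimator

To any $x\in\mathbb{DH}^n$ with $x^*x=n$ we attach an aligned copy $r\in\mathrm{UDQ}^n$ of the ground truth, the residual $e$, and three measures of its size:

$$r=\hat x\,\mathcal N(\hat x^*x),\qquad e=x-r,\qquad \rho=\|e_{\rm st}\|,\qquad \delta=\|e_{\mathcal I}\|,\qquad \sigma=\frac{e^*e}{2n}\in\mathbb D. \tag{5}$$

**Lemma 2.1 (Alignment).** *We have*

$$rr^*=\hat x\hat x^*,\qquad r^*x=n(1-\sigma), \tag{6}$$

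$$\sigma_{\rm st}=\frac{\rho^2}{2n}\le1,\qquad|\sigma_{\mathcal I}|\le\frac{\rho\delta}n, \tag{7}$$

*and $\rho\le\|(x-\hat xz)_{\rm st}\|$ for all $z\in\mathrm{UDQ}$. If $\sigma_{\rm st}<1$, then $\mathrm d(x,\hat x)=\|e\|_2$, so that $\mathrm d_{\rm st}(x,\hat x)=\rho$ and $|\mathrm d_{\mathcal I}(x,\hat x)|\le\delta$.*

The spectral estimator is $\Pi(u)$, where $u$ is an eigenvector for the largest eigenvalue $\lambda\in\mathbb D$ of $C$. We use only its variational description (Ling et al., 2022, Lemma 4.2):

$$Cu=u\lambda,\qquad u^*u=n,\qquad u^*Cu\ge x^*Cx\ \text{ whenever }x^*x=n. \tag{8}$$

The next bound is in terms of $\eta$ rather than $\alpha\sqrt n$. This is why we will not need to track a decaying rotation error.

**Proposition 2.2 (Rotation Error of the Eigenvector).** *We have $\lambda_{\rm st}>0$, and the vector $x=u$ has $\rho\le5\eta$.*

We need only the following about normalization.

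**Lemma 2.3 (Normalization).** *Let $y=v\mu$ with $v\in\mathrm{UDQ}$, $\mu\in\mathbb D$ and $\mu_{\rm st}\ge0$. Then, for every real $t\ge0$,*

$$t\,|v_{\rm st}-1|\le2\,|y_{\rm st}-t|,\qquad \mu_{\rm st}\,|v_{\mathcal I}|\le|y_{\mathcal I}|. \tag{9}$$

*Remark 2.4.* The proof of Proposition 2.2 is that of Bandeira et al. (2017, Lemma 4.1), with the noise term expanded around the ground truth. For phases, Zhong & Boumal (2018) obtain a bound of this form from the Davis–Kahan theorem, and they also start the iteration at the unrounded eigenvector. The first inequality in (9), together with the idea of taking $t$ to be the coefficient of the signal, comes from Liu et al. (2017, Propositions 1 and 2). Its proof by the triangle inequality is from Liu et al. (2023, Lemma 2).

## 3. Iterative Estimation Performance

The method of Zhao et al. (2026) is as follows.

> **Algorithm 1 (DQGPM).** Set $x^0=\Pi(u)$. For $k=0,1,\dots$, set $x^{k+1}=\Pi(Cx^k)$.

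Let $r^k$, $\rho_k$ and $\delta_k$ be the quantities (5) for $x=x^k$. Thus $r^k=\hat xz_k$ with $z_k=\mathcal N(\hat x^*x^k)$, and $\delta_k$ is the quantity that Zhao et al. call $\delta^k_{\mathcal I}$.

*Remark 3.1 (Conventions).* The original statement leaves two points implicit, and we settle both as its proof does. First, the minimizer in $\mathrm d(x^k,\hat x)$ is in general not unique. Our $z_k$ is the one constructed in the proof of their Lemma D.5 and used in their Lemma D.6. Second, their symbol $\|\Delta\|_{{\rm op},\mathcal I}$ is used in Lemma D.6 as the operator norm of $\Delta_{\mathcal I}$, which is $n\beta$. Appendix D shows that the statement fails if either convention is dropped.

**Theorem 3.2 (Estimation Error of DQGPM).** *Let $\alpha\le1/350$. For all $k\ge0$, the iterates of Algorithm 1 satisfy*

$$\mathrm d_{\rm st}(x^k,\hat x)\le2.1\,\eta. \tag{10}$$

*Suppose in addition that, for all $k\ge0$ and all $i$,*

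$$|(r^k_i)_{\mathcal I}|\le B,\qquad \Big|\Big(\frac1nCx^k\Big)_{i,\rm st}\Big|\ge\frac12, \tag{11}$$

*and put $\kappa=(\beta+\alpha B)\sqrt n$. Then, for all $k\geq 0$,*

$$|\mathrm d_{\mathcal I}(x^k,\hat x)|\le\delta_k\le33^{-k}\delta_0+2.1\,\kappa+4.4\,B\eta. \tag{12}$$

*Remark 3.3 (The Original Bounds).* Zhao et al. (2026, Theorem 3.2) assume $\alpha\le1/350$ and $\beta\le1/300$, and conclude that

$$\mathrm d_{\rm st}(x^k,\hat x)\le10^{-k}\frac{\sqrt n}{25}+\frac{700}{53}\eta. \tag{13}$$

Under (11) and a further hypothesis with a constant $\gamma\ge0$, they conclude that

$$\begin{aligned}|\mathrm d_{\mathcal I}(x^k,\hat x)|\le\delta_k\le10^{-k}\delta_0&+\frac{186B+48\gamma+7}{1050}\Big[\frac{\sqrt n}{25}\,k\,10^{-(k-1)}+\frac{7000}{477}\eta\Big]\\&+\frac{10}9\Big[\frac{7+6B}{1050}\sqrt n+(6B+2\gamma)\eta\Big].\end{aligned} \tag{14}$$

Clearly (10) implies (13). If $\beta\le1/300$, then $2\kappa\le\frac{7+6B}{1050}\sqrt n$. Since $2.1\le20/9$ and $4.4\le60/9$, the right side of (12) is at most the sum of the first and last terms of (14), even for $\gamma=0$. So Theorem 3.2 contains the original theorem.

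In practice $u$ is computed only approximately. The original analysis allows for this through the basin $\rho_0\le\sqrt n/25$, and so does ours.

**Corollary 3.4 (Inexact Initialization).** *Start the iteration at any $x^0\in\mathrm{UDQ}^n$ with $\rho_0\le\sqrt n/25$. Then $\rho_k\le100^{-k}\rho_0+2.1\eta$, and under (11),*

$$\delta_k\le10^{-k}\delta_0+\frac{B\rho_0}{80}\,k\,10^{-(k-1)}+\frac{20}9\kappa+5B\eta.$$

*In particular (13) holds. Under (11) and $\beta\le1/300$, so does (14), for every $\gamma\ge0$.*

## A. Algebras

Products obey $(py)_{\rm st}=p_{\rm st}y_{\rm st}$ and $(py)_{\mathcal I}=p_{\rm st}y_{\mathcal I}+p_{\mathcal I}y_{\rm st}$. Hence, for $y\in\mathbb{DH}^n$,

$$y^*y=\|y_{\rm st}\|^2+2\langle y_{\rm st},y_{\mathcal I}\rangle\epsilon. \tag{15}$$

In particular, $v\in\mathrm{UDQ}$ if and only if $|v_{\rm st}|=1$ and $v_{\mathcal I}\perp v_{\rm st}$.

If $y_{\rm st}\ne0$, the solution of (3) is $\mathcal N(y)=y|y|^{-1}$. If $y_{\rm st}=0\ne y_{\mathcal I}$, the solutions are the unit dual quaternions with standard part $y_{\mathcal I}/|y_{\mathcal I}|$. If $y=0$, every unit dual quaternion is a solution. This includes all the choices made by Zhao et al. (2026).

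Finally, suppose that $w_i=p_iy_i$, where $p_i\in\mathrm{UDQ}$ and $|(p_i)_{\mathcal I}|\le B$ for $i=1,\dots,n$. The product rule gives

$$\|w_{\rm st}\|=\|y_{\rm st}\|,\qquad\|w_{\mathcal I}\|\le\|y_{\mathcal I}\|+B\|y_{\rm st}\|. \tag{16}$$

## B. Proofs in Section 2

### B.1. Proof of Lemma 2.1

Since $\mathcal N(\hat x^*x)\in\mathrm{UDQ}$, we have $rr^*=\hat x\hat x^*$. By (3), $r^*x=|\hat x^*x|$ is a dual number with nonnegative standard part. Hence $e^*e=2n-2r^*x$, which gives (6) and $\sigma_{\rm st}\le1$. The rest of (7) follows from (15).

Every $\hat xz$ has the form $rw$ with $w\in\mathrm{UDQ}$, and

$$\|(x-rw)_{\rm st}\|^2=2n-2n(1-\sigma_{\rm st})\,\mathrm{sc}(w_{\rm st}).$$

This is least at $w_{\rm st}=1$, and only there if $\sigma_{\rm st}<1$.

In that case the remaining competitors are $w=1+\tau\epsilon$ with $\mathrm{sc}(\tau)=0$, whose residual is $e-r_{\rm st}\tau\epsilon$. Both parts of $r^*e=-n\sigma$ are real. So $r_{\rm st}\tau$ is orthogonal to $e_{\rm st}$, and it is also orthogonal to $e_{\mathcal I}$ if $e_{\rm st}=0$. By (2), no choice of $\tau$ lowers the norm. Thus $\mathrm d(x,\hat x)=\|e\|_2$, and the last two claims follow from (2) and the Cauchy–Schwarz inequality. ∎

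### B.2. Proof of Proposition 2.2

Take $x=u$ in (5). In this proof every dual quantity is replaced by its standard part. By (6) and (8),

$$n\lambda=n^2(1-\sigma)^2+u^*\Delta u\ \ge\ n^2+r^*\Delta r\ \ge\ n^2(1-\alpha)>0.$$

Since $(1-\sigma)^2\le1-\sigma$ and $\|\Delta r\|=\|\Delta\hat x\|=n\eta$, the first inequality yields

$$\frac{n\rho^2}2=n^2\sigma\le u^*\Delta u-r^*\Delta r=2\langle e,\Delta r\rangle+\langle e,\Delta e\rangle\le2n\eta\rho+n\alpha\rho^2.$$

Therefore $\rho\le4\eta/(1-2\alpha)\le5\eta$. ∎

### B.3. Proof of Lemma 2.3

We have $|tv_{\rm st}-y_{\rm st}|=\big|t-|y_{\rm st}|\big|\le|t-y_{\rm st}|$, so the first claim follows from the triangle inequality. The second holds because the two terms of $y_{\mathcal I}=v_{\mathcal I}\mu_{\rm st}+v_{\rm st}\mu_{\mathcal I}$ are orthogonal. ∎

## C. Proof of Theorem 3.2

The theorem follows from one estimate for a single step. A superscript $+$ marks the quantities (5) attached to $x^+$.

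**Lemma C.1 (One Step).** *Let $x^*x=n$ and $\rho\le\sqrt n/25$, and put $g=\eta+\alpha\rho$. Let $x^+\in\mathrm{UDQ}^n$ satisfy*

$$\tfrac1n(Cx)_i=x_i^+\mu_i,\qquad\mu_i\in\mathbb D,\quad(\mu_i)_{\rm st}\ge0\qquad(1\le i\le n). \tag{17}$$

*(a) Then $\rho^+\le2.01\,g\le\sqrt n/100$.*

*(b) If moreover $(\mu_i)_{\rm st}\ge\frac12$ and $|(r_i)_{\mathcal I}|,|(r_i^+)_{\mathcal I}|\le B$ for all $i$, then*

$$0.99\,\delta^+\le2\Big(\alpha+\frac\rho{\sqrt n}\Big)\delta+2\kappa+4.1\,Bg.$$

*Proof of Theorem 3.2.* Put $x^{-1}=u$. By (3), the pair $(x,x^+)=(x^k,x^{k+1})$ satisfies (17) for every $k\ge-1$. Indeed, take $\mu_i=|(Cx^k)_i|/n$ if $k\ge0$. If $k=-1$, take $\mu_i=|u_i|\lambda/n$ and recall that $\lambda_{\rm st}>0$.

Proposition 2.2 gives $\rho_{-1}\le5\eta$. Whenever $\rho_k\le5\eta$, we have $\rho_k\le\sqrt n/70$, so part (a) gives

$$\rho_{k+1}\le2.01\big(1+\tfrac5{350}\big)\eta\le2.1\,\eta.$$

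Thus $\rho_k\le2.1\eta\le\sqrt n/100$ for all $k\ge0$. By Lemma 2.1, this proves (10) and the first inequality in (12).

Under (11), part (b) now gives, for $k\ge0$,

$$0.99\,\delta_{k+1}\le0.03\,\delta_k+2\kappa+4.2\,B\eta.$$

Summing the geometric series yields $\delta_k\le33^{-k}\delta_0+(2\kappa+4.2B\eta)/0.96$, which implies (12). ∎

### C.1. Proof of Lemma C.1

**Step 1: Pass to the frame of $r$.** Put $v_i=r_i^*x_i^+\in\mathrm{UDQ}$ and $h_i=r_i^*(\Delta x)_i/n$. By (1) and (6), $Cx/n=r(1-\sigma)+\Delta x/n$. Multiplying (17) on the left by $r_i^*$ therefore gives

$$v_i\mu_i=1-\sigma+h_i. \tag{18}$$

**Step 2: The standard part.** We have $\|h_{\rm st}\|=\|(\Delta r+\Delta e)_{\rm st}\|/n\le g$. Apply the first inequality of (9) to (18), with $t=1-\sigma_{\rm st}\ge1-\frac1{1250}$. Together with the minimality of $\rho^+$ in Lemma 2.1, this gives

$$\rho^+\le\|(x^+-r)_{\rm st}\|=\|v_{\rm st}-\mathbf 1\|\le\frac{2\|h_{\rm st}\|}t\le2.01\,g. \tag{19}$$

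Since $g\le1.04\sqrt n/350$, part (a) follows.

**Step 3: The dual part.** From $(\Delta x)_{\mathcal I}=\Delta_{\mathcal I}x_{\rm st}+\Delta_{\rm st}(r_{\mathcal I}+e_{\mathcal I})$ and (16),

$$\|h_{\mathcal I}\|\le\beta\sqrt n+\alpha(B\sqrt n+\delta)+Bg=\kappa+\alpha\delta+Bg.$$

Apply the second inequality of (9) to (18), and then use (7):

$$\|v_{\mathcal I}\|\le2\big(\sqrt n\,|\sigma_{\mathcal I}|+\|h_{\mathcal I}\|\big)\le2\Big(\alpha+\frac\rho{\sqrt n}\Big)\delta+2\kappa+2Bg. \tag{20}$$

**Step 4: Realign by centering.** Let $m=\frac1n\sum_iv_i=r^*x^+/n$. By (6), $rr^*=r^+(r^+)^*$, and hence $rm=r^+(1-\sigma^+)$. Since $x_i^+=r_iv_i$, we obtain

$$e_i^+=r_i(v_i-m)-r_i^+\sigma^+. \tag{21}$$

The constant vector closest to a given vector of $\mathbb H^n$ is its mean. Comparing with the constants $0$ and $1$ gives

$$\|(v-m\mathbf 1)_{\mathcal I}\|\le\|v_{\mathcal I}\|,\qquad\|(v-m\mathbf 1)_{\rm st}\|\le\|v_{\rm st}-\mathbf 1\|.$$

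Apply (16) to both terms of (21), and then use (7), (19) and $\rho^+\le\sqrt n/100$:

$$\delta^+\le\|v_{\mathcal I}\|+B\|v_{\rm st}-\mathbf 1\|+\frac{\rho^+}{\sqrt n}\Big(\delta^++\frac{B\rho^+}2\Big)\le\|v_{\mathcal I}\|+2.1\,Bg+0.01\,\delta^+.$$

Inserting (20) proves part (b). ∎

### C.2. Proof of Corollary 3.4

By Lemma C.1(a) and induction, $\rho_k\le\sqrt n/25$ and $\rho_{k+1}\le\rho_k/100+2.01\eta$ for all $k$. This gives the bound on $\rho_k$. Part (b) then yields

$$0.99\,\delta_{k+1}\le0.09\,\delta_k+2\kappa+4.2\,B\eta+\tfrac{4.1}{350}B\rho_0\,100^{-k}.$$

Hence

$$\delta_k\le11^{-k}\delta_0+\frac{2\kappa+4.2B\eta}{0.9}+\frac{B\rho_0}{80}\sum_{j=0}^{k-1}11^{-(k-1-j)}100^{-j},$$

and each term of the sum is at most $10^{-(k-1)}$. Bounds (13) and (14) follow from Lemma 2.1 as in Remark 3.3, because $1/80\le186/1050$. ∎

## D. Remarks on Assumptions in Theorem 3.2

Nothing in this appendix is used in the proofs above.

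**The omitted hypothesis.** Zhao et al. (2026) assume that

$$\delta_{k+1}\le\|(x^{k+1}-r^k)_{\mathcal I}\|+\gamma\|(x^{k+1}-r^k)_{\rm st}\|$$

for all $k$. Identity (21) takes the place of this assumption. It is an analogue of the familiar fact that the best rigid alignment of two point sets matches their centroids (Horn, 1987).

**The conventions of Remark 3.1 are necessary.** Let $n=2$ and $\hat x=(1,1)^\top$. Let $C$ have unit diagonal and $C_{12}=(1+s)w^2$, where $s\ge0$ is real and $w\in\mathrm{UDQ}$. Then $u=(w,w^*)^\top$ is a dominant eigenvector, with eigenvalue $2+s$. So $x^k=u$ for all $k$, and the second condition in (11) holds. If $z_k$ does not depend on $k$, the omitted hypothesis holds with $\gamma=0$.

1. *The minimizer cannot be arbitrary.* Take $s=0$ and $w=\cos\theta+\mathbf i\sin\theta$ with $\theta>0$ small. By Section B.1, $z_k=1+\mathbf j\epsilon$ is also a minimizer. With this choice, $B=1$ and $\delta_k=\sqrt2$. As $k\to\infty$ and then $\theta\to0$, the right side of (14) tends to $\frac{13}{945}\sqrt2$, so (14) would fail.

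2. *The dual part of the dual-valued operator norm cannot replace $\|\Delta_{\mathcal I}\|_{\rm op}$.* Take $s>0$ small and $w=1+T\mathbf i\epsilon$ with $T>0$. Then $\Delta/s$ is unitary, so the dual-valued operator norm of $\Delta$ is $s+0\epsilon$ for every $T$. Here $r^k=\hat x$, $B=0$ and $\delta_k=\sqrt2\,T$. The limit of the right side of (14) as $k\to\infty$ does not depend on $T$, so (14) would fail for large $T$.
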